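# THE COLLAPSE OF EFFECTIVE DOMAINS UNDER EXTREMAL CONVOLUTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The effective domain of an extremal convolute can be much smaller than the sum of the effective domains of its factors. We study this collapse for closed proper saddle functions on $R^m\times R^n$ satisfying McLinden's relative interior condition. If the domain of the convolute contains no line, the collapse is due entirely to bilinear terms which cancel. These terms are unique, and after their removal the domains add exactly. In general the domain is recovered, up to its relative boundary, by intersecting over all bilinear corrections. For domains with nonempty interior we find the exact number of corrections needed in the worst case. We also classify the closed sets which are domains of convolutes of finite functions; bounded ones occur only when $m=n$. A companion theorem describes the closure and interior of the range of a sum of two maximal monotone operators on a Hilbert space, under the usual domain qualification but without rectangularity.

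*Key words and phrases.* Saddle functions, extremal convolution, effective domain, bilinear functions, maximal monotone operators, Brézis–Haraux theorem.

**Introduction.** The effective domain of an infimal convolute of proper convex functions is the sum of their effective domains. When McLinden [6] extended infimal convolution to saddle functions, he found that this rule survives only as an inclusion. The functions $\langle x,y\rangle$ and $-\langle x,y\rangle$ are finite everywhere, yet the domain of their extremal convolute is a single point. He called this a collapse and remarked that growth conditions can prevent it.

We ask what has happened when a collapse does occur. Is the bilinear example one of many mechanisms, or is it essentially the only one? And which sets can be left over?

We work throughout under the relative interior condition of [6]. If the domain of the convolute contains no line, the bilinear example is the only mechanism (Theorem 2). One can add bilinear functions with sum zero to the conjugates of the factors, in exactly one way, so that the domains of the new factors add up to the domain of the convolute. If there are lines, bilinear corrections still determine the closure and relative interior of the domain (Theorem 1), but several may be needed (Theorem 3). The same ideas show which closed sets are domains of convolutes of finite functions (Theorem 4).

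The closest earlier work concerns monotone operators, since the domain of a convolute is, up to its relative boundary, the range of a sum of such operators. Brézis and Haraux [4] proved that the range of a maximal monotone sum has the same closure and interior as the sum of the ranges when both summands are rectangular, or when one is rectangular and its domain contains that of the other. Extensions under hypotheses of this kind are due to Pennanen [8], Bauschke, Moffat and Wang [2], and Bùi [5], among others. Ranges of general sums have been described by means of Fitzpatrick functions and other convex representations; see Simons [12] and Boţ and Grad [3]. Theorem 5 gives a description using only ordinary sums of ranges. It also shows, under the domain qualification, that one rectangular summand is enough in finite dimensions when the closed range of the sum contains no line. We know of no earlier result on the existence, uniqueness or number of corrections, or on the classification of collapsed domains.

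Our main tool is Rockafellar's partial conjugate [10, §§33–34], studied further in [7]. The examples for Theorem 3 use Aleksandrov's device of perturbing the supporting half-spaces of a convex set [11, §7.5]. The use of regularization and uniform boundedness in Theorem 5 comes from [4].

The statements are collected in §1 and proved in §2.

**1. Results and discussion.** Terminology follows [10]. A *saddle function* here is a closed proper concave-convex function on $R^m\times R^n$, where $m,n\ge1$, and we identify equivalent functions. The effective domain of $K$ is $\operatorname{dom}K=\operatorname{dom}_1K\times\operatorname{dom}_2K$, where

$$\operatorname{dom}_1K=\{x\mid K(x,y)>-\infty\ \ \forall y\},\qquad \operatorname{dom}_2K=\{y\mid K(x,y)<+\infty\ \ \forall x\}.$$

The conjugate $K^*$ is represented by

$$(u,v)\to\inf_x\sup_y\{\langle x,u\rangle+\langle y,v\rangle-K(x,y)\}.$$

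Let $K_1,\dots,K_r$ be saddle functions such that

$$\bigcap_{i=1}^r\operatorname{ri}(\operatorname{dom}K_i^*)\ne\varnothing.\tag{Q}$$

By [6, Theorems 1 and 2], the function

$$(x,y)\to\sup_{\sum x_i=x;\ x_i\in\operatorname{dom}_1K_i}\ \ \inf_{\sum y_i=y}\ \sum K_i(x_i,y_i)\tag{1}$$

and its "inf sup" counterpart represent one saddle function, the *extremal convolute* $K=K_1\square\cdots\square K_r$. Moreover

$$K^*=K_1^*+\dots+K_r^*,\qquad \operatorname{dom}K\subset\operatorname{dom}K_1+\dots+\operatorname{dom}K_r.$$

For an $m\times n$ matrix $B$ and a saddle function $L$, put

$$\beta_B(u,v)=\langle u,Bv\rangle,\qquad L^B=(L^*+\beta_B)^*=L\,\square\,\beta_B^*.$$

The domain of $\beta_B^*$ is $\operatorname{range}B\times\operatorname{range}B^T$. A *correction* is a family $\mathbf B=(B_1,\dots,B_r)$ of such matrices with $\sum B_i=0$. Replacing each $K_i$ by $K_i^{B_i}$ affects neither (Q) nor the convolute. Hence the set

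$$\Sigma(\mathbf B)=\Sigma_1(\mathbf B)\times\Sigma_2(\mathbf B)=\operatorname{dom}K_1^{B_1}+\dots+\operatorname{dom}K_r^{B_r}$$

contains $\operatorname{dom}K$. Taken together, these upper estimates are sharp.

**Theorem 1.** *Let $K_1,\dots,K_r$ satisfy* (Q), *and let $K$ be their extremal convolute. Then*

$$\operatorname{cl}(\operatorname{dom}K)=\bigcap_{\mathbf B}\operatorname{cl}\Sigma(\mathbf B),\qquad \operatorname{ri}(\operatorname{dom}K)=\bigcap_{\mathbf B}\operatorname{ri}\Sigma(\mathbf B),$$

*where $\mathbf B$ ranges over all corrections.*

Theorem 1 is a multiplier rule, in which the correction depends on the hyperplane used to support $\operatorname{dom}K$. Our main result is that, in the absence of lines, one correction serves for all hyperplanes and even gets the boundary right.

**Theorem 2.** *In the situation of Theorem 1, suppose $\operatorname{dom}K$ contains no line. Then there is exactly one correction $\mathbf B$ for which $\Sigma(\mathbf B)$ contains no line, and for this correction*

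$$\operatorname{dom}K=\operatorname{dom}K_1^{B_1}+\dots+\operatorname{dom}K_r^{B_r}.$$

Thus $K_i=L_i\,\square\,\beta_{-B_i}^*$, where the functions $L_i=K_i^{B_i}$ convolve without any collapse and the remaining factors cancel. In McLinden's example $\mathbf B=(-I,I)$ and each $\operatorname{dom}L_i$ is the origin.

Call a saddle function *uncoupled* if it has the form $g(x)+h(y)$, with $g$ closed proper concave and $h$ closed proper convex.

**Corollary.** *Assume the hypotheses of Theorem 2, and let $\mathbf B$ be the correction found there.*

(i) *If $K_i$ is uncoupled, then $B_i=0$. In particular, $\operatorname{dom}K=\sum\operatorname{dom}K_i$ if all the factors but one are uncoupled.*

(ii) *If $\operatorname{dom}K$ is bounded, then each $\operatorname{dom}K_i$ is the sum of a bounded set and $\operatorname{range}B_i\times\operatorname{range}B_i^T$. In particular, the lineality spaces of $\operatorname{dom}_1K_i$ and $\operatorname{dom}_2K_i$ have the same dimension.*

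We next allow lines. Say that corrections $\mathbf B^1,\dots,\mathbf B^k$ *recover the domain* if

$$\bigcap_{j=1}^k\operatorname{cl}\Sigma(\mathbf B^j)=\operatorname{cl}(\operatorname{dom}K).$$

By an *orthant* we mean a set defined by a possibly empty list of conditions $\langle p_j,\cdot\rangle\le c_j$ or $\langle p_j,\cdot\rangle=c_j$, with the $p_j$ linearly independent. For a nonempty convex set $C$, let $\nu(C)\ge1$ be the least number of orthants whose intersection is $\operatorname{cl}C$. Thus $\nu=2$ for a cube, $\nu=\lceil s/2\rceil$ for a plane polygon with $s$ sides, and $\nu=\infty$ when $\operatorname{cl}C$ is not polyhedral. Put

$$N(C,D)=\begin{cases}1&\text{if neither }C\text{ nor }D\text{ contains a line},\\ \nu(C)&\text{if only }D\text{ contains a line},\\ \nu(D)&\text{if only }C\text{ contains a line},\\ \max\{\nu(C),\nu(D)\}&\text{if both contain lines}.\end{cases}$$

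**Theorem 3.** (i) *In the situation of Theorem 1, let $\operatorname{dom}K=C\times D$. If $N(C,D)$ is finite, some $N(C,D)$ corrections recover the domain.*

(ii) *Let $C\subset R^m$ and $D\subset R^n$ be nonempty closed convex sets, and let $k$ be an integer with $1\le k<N(C,D)$. Suppose that $k=1$ or that $C\times D$ has nonempty interior. Then there are $K_1,K_2$ satisfying* (Q), *with $\operatorname{dom}(K_1\square K_2)=C\times D$, for which no $k$ corrections recover the domain.*

In particular, $N(C,D)=1$ is the exact condition on a closed domain under which one correction always suffices.

The factors in McLinden's example are finite, and there $m=n$. The next theorem shows that this equality is forced. By symmetry we may assume $m\le n$.

**Theorem 4.** *Let $m\le n$, and let $C\subset R^m$ and $D\subset R^n$ be nonempty closed convex sets. The following are equivalent.*

(a) *$C\times D$ is the closure of the domain of the extremal convolute of some finite saddle functions $K_1,\dots,K_r$ satisfying* (Q).

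(b) *$C\times D=\operatorname{dom}(K_1\square K_2)$ for two finite saddle functions satisfying* (Q).

(c) *Either $D+M=R^n$ for some subspace $M$ of dimension $m$, or $C$ contains a line and $\dim D>n-m$.*

When $m=n$, therefore, every product of nonempty closed convex sets occurs. When $m\ne n$, no bounded set occurs, however many factors are used. For example, in $R^1\times R^2$ the product of a line and a disc occurs, but the product of a half-line and a disc does not.

In [6] the results on convolution are deduced from parallel results on the image $AL=(L^*A^*)^*$ of $L$ under a product linear transformation. Theorem 2 has no such parallel. On $R^2\times R^1$ let

$$L^*(u_0,u,v)=(1+u_0)|v|\quad(u_0\ge-1),\qquad A(x_0,x,y)=(x,y).$$

Then $\operatorname{range}A^*$ meets the interior of $\operatorname{dom}L^*$, and $\operatorname{dom}(AL)=\{0\}\times[-1,1]$. The bilinear functions vanishing on $\operatorname{range}A^*$ are $\beta_B=bu_0v$, $b\in R$. For each of them $\operatorname{dom}_2L^B$ is unbounded, since it is the union of the intervals $bu_0+(1+u_0)[-1,1]$ over $u_0\ge-1$.

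Finally we turn to monotone operators on a real Hilbert space $X$. The part of the bilinear functions is played by the *skew* operators, that is, the bounded linear $S$ with $S^*=-S$. Recall that a monotone operator $T$ is *rectangular* if $\langle z-e,z^*-e^*\rangle$ is bounded below for $(z,z^*)$ in its graph, whenever $e\in\operatorname{dom}T$ and $e^*\in\operatorname{range}T$.

**Theorem 5.** *Let $T_1,T_2$ be maximal monotone on $X$, and suppose that $\bigcup_{t>0}t(\operatorname{dom}T_1-\operatorname{dom}T_2)$ is a closed subspace. Put $T=T_1+T_2$ and*

$$\Sigma(S)=\operatorname{range}(T_1+S)+\operatorname{range}(T_2-S).$$

(i) *With $S$ ranging over the skew operators,*

$$\operatorname{cl}(\operatorname{range}T)=\bigcap_S\operatorname{cl}\Sigma(S),\qquad \operatorname{int}(\operatorname{range}T)=\bigcap_S\operatorname{int}\Sigma(S).$$

*In particular, $T$ is surjective if and only if $\Sigma(S)=X$ for every skew $S$.*

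(ii) *Suppose $X$ is finite-dimensional and $\operatorname{cl}(\operatorname{range}T)$ contains no line. Then $\operatorname{cl}(\operatorname{range}T)=\operatorname{cl}\Sigma(S)$ for exactly one skew $S$. If either $T_1$ or $T_2$ is rectangular, this $S$ is $0$.*

Compact skew operators do not suffice for the interior formula. On $\ell^2$, let $J$ be skew and invertible, and let $P$ be compact, positive and injective. Take $T_1=J+P$ and $T_2=-J$, so that $T=P$ has dense range but is not surjective. For compact $S$ the operator $T_2-S$ is Fredholm. Hence $\Sigma(S)$ is a closed subspace containing $\operatorname{range}P$, and so it is all of $\ell^2$.

**2. Proofs.** Decimal numbers in parentheses, such as (34.3), refer to theorems and corollaries of [10]. Interchanging the two variables and changing the sign of the functions preserves our setting, so we often treat only the first variable.

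A *barrier vector* of a set is a vector $p$ such that $\langle p,\cdot\rangle$ is bounded above on the set. A barrier vector of a sum of nonempty sets is a barrier vector of each summand. A nonempty convex set contains no line if and only if its closure contains none, and this holds if and only if its barrier vectors span the space. A nonempty convex set with no nonzero barrier vector is the whole space.

For a saddle function $L$ define

$$\begin{aligned}\Gamma(L)&=\{(x,v)\mid L(x,\cdot)-\langle\cdot,v\rangle\text{ is bounded below}\},\\ \Delta(L)&=\{(y,u)\mid L(\cdot,y)-\langle\cdot,u\rangle\text{ is bounded above}\}.\end{aligned}$$

These sets depend only on $\operatorname{cl}_2L$ and $\operatorname{cl}_1L$, respectively, and hence only on the equivalence class of $L$.

**Lemma 1.** (i) *$(x,v)\in\Gamma(L)$ if and only if $(v,x)\in\Delta(L^*)$. Likewise $(y,u)\in\Delta(L)$ if and only if $(u,y)\in\Gamma(L^*)$.*

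(ii) *$\Gamma(L)$ is convex, with projections $\operatorname{dom}_1L$ and $\operatorname{dom}_2L^*$. Likewise $\Delta(L)$ is convex, with projections $\operatorname{dom}_2L$ and $\operatorname{dom}_1L^*$.*

(iii) *For every matrix $B$,*

$$\operatorname{dom}_1L^B=\{x+Bv\mid(x,v)\in\Gamma(L)\},\qquad \operatorname{dom}_2L^B=\{y+B^Tu\mid(y,u)\in\Delta(L)\}.$$

(iv) *If $(p,a)$ is a barrier vector of $\Gamma(L)$ and $(q,b)$ is a barrier vector of $\Delta(L)$, then $\langle a,q\rangle\le\langle p,b\rangle$.*

**Proof.** The partial conjugate

$$f(x,v)=\sup_y\{\langle y,v\rangle-L(x,y)\}$$

is closed proper convex by (34.2), and $\operatorname{dom}f=\Gamma(L)$. The conjugate of $L$ is represented by

$$L^*(u,v)=\inf_x\{\langle x,u\rangle+f(x,v)\}.\tag{2}$$

Since $f(\cdot,v)$ is closed, it follows that $f(x,v)=\sup_u\{L^*(u,v)-\langle x,u\rangle\}$. This is the first half of (i). The second half is the first applied to $L^*$.

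The convex function $L(x,\cdot)$ has an affine minorant exactly when it omits the value $-\infty$. So the first projection of $\Gamma(L)$ is $\operatorname{dom}_1L$, and by (2) the second is $\operatorname{dom}_2L^*$. Together with (i) this proves (ii).

By (i), $(x,v)\in\Gamma(L^B)$ means that $L^*(\cdot,v)-\langle\cdot,x-Bv\rangle$ is bounded above, that is, $(x-Bv,v)\in\Gamma(L)$. The same argument applies to $\Delta$, and (iii) follows.

For (iv), observe that

$$f^*(-u,y)=\sup_x\{\operatorname{cl}_2L(x,y)-\langle x,u\rangle\}.$$

Thus $(y,u)\in\Delta(L)$ if and only if $f^*(-u,y)<+\infty$. Fix such a pair. If $c$ is an upper bound for $\langle(p,a),\cdot\rangle$ on $\operatorname{dom}f$, then

$$f^*(-u+tp,\,y+ta)\le f^*(-u,y)+tc\qquad(t\ge0).$$

So $\Delta(L)$ contains a half-line in the direction $(a,-p)$, and therefore $\langle q,a\rangle-\langle b,p\rangle\le0$. ∎

In Lemmas 2–4 the $K_i$ satisfy (Q), $K$ is their convolute, and $\operatorname{dom}K=C\times D$.

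**Lemma 2.** (i) *$\operatorname{dom}K$ meets $\operatorname{ri}(\sum\operatorname{dom}K_i)$.*

(ii) *If $\langle p,\cdot\rangle\le c$ on $C$, there are multipliers $a_i\in R^n$ with $\sum a_i=0$ and*

$$\sum_i\big(\langle p,x_i\rangle+\langle a_i,v_i\rangle\big)\le c\quad\text{whenever }(x_i,v_i)\in\Gamma(K_i).\tag{3}$$

*If $\langle q,\cdot\rangle\le d$ on $D$, there are multipliers $b_i\in R^m$ with $\sum b_i=0$ and*

$$\sum_i\big(\langle q,y_i\rangle+\langle b_i,u_i\rangle\big)\le d\quad\text{whenever }(y_i,u_i)\in\Delta(K_i).\tag{4}$$

*In either case, if the hypothesis holds identically as an equation, so does the conclusion.*

(iii) *Any such multipliers satisfy $\langle a_i,q\rangle=\langle p,b_i\rangle$ for every $i$.*

**Proof.** Let $G=\prod\Gamma(K_i)$, and let $M$ be the subspace defined by $v_1=\dots=v_r$. By (Q), Lemma 1(ii) and (6.6), $M$ meets $\operatorname{ri}G$.

Suppose $(x_i,v)\in\Gamma(K_i)$ for every $i$. Then $K_i(x_i,\cdot)\ge\langle\cdot,v\rangle-\gamma_i$ for some constants $\gamma_i$. So the function (1) is at least $\langle y,v\rangle-\sum\gamma_i$ at $(\sum x_i,y)$, for every $y$. Thus $\sum x_i\in C$ at every point of $G\cap M$. At a point of $M\cap\operatorname{ri}G$ we also have $\sum x_i\in\operatorname{ri}(\sum\operatorname{dom}_1K_i)$, by (6.6). With the same argument for $D$, this proves (i).

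The linear function $\varphi=\sum\langle p,x_i\rangle$ is at most $c$ on $G\cap M$. Since $M$ meets $\operatorname{ri}G$, (16.4) applied to the two indicator functions gives $a\in M^\perp$ such that $\varphi+\langle a,\cdot\rangle\le c$ on $G$. This is (3). If $\langle p,\cdot\rangle=c$ on $C$, then $\varphi+\langle a,\cdot\rangle$ attains the bound $c$ at a point of $\operatorname{ri}G$, and so it is constant on $G$. The proof of (4) is the same.

By (3) and (4), $(p,a_i)$ and $(q,b_i)$ are barrier vectors of $\Gamma(K_i)$ and $\Delta(K_i)$. By Lemma 1(iv) the numbers $\langle p,b_i\rangle-\langle a_i,q\rangle$ are nonnegative. Their sum is zero, which proves (iii). ∎

Part (iii) is what allows multipliers for the two variables to be combined in one matrix.

**Lemma 3.** *If $O_1\supset C$ and $O_2\supset D$ are orthants, there is a correction with $\Sigma(\mathbf B)\subset O_1\times O_2$.*

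**Proof.** Let $p_1,\dots,p_s$ and $q_1,\dots,q_t$ be the vectors defining $O_1$ and $O_2$. Apply Lemma 2(ii) to each defining condition, obtaining multipliers $a_{ij}$ for $p_j$ and $b_{ik}$ for $q_k$. Complete the two lists to bases $p_1,\dots,p_m$ and $q_1,\dots,q_n$, and define $B_i$ by

$$\langle p_j,B_iq_k\rangle=\begin{cases}\langle a_{ij},q_k\rangle&\text{if }j\le s,\\ \langle p_j,b_{ik}\rangle&\text{if }k\le t,\\ 0&\text{if }j>s\text{ and }k>t.\end{cases}$$

The first two prescriptions agree where they overlap, by Lemma 2(iii). We have $\sum B_i=0$, $B_i^Tp_j=a_{ij}$ for $j\le s$, and $B_iq_k=b_{ik}$ for $k\le t$. By Lemma 1(iii), relations (3) and (4) now say that $\Sigma(\mathbf B)$ satisfies every condition defining $O_1\times O_2$. ∎

**Lemma 4.** *Write $\operatorname{dom}K_i=C_i\times D_i$. Suppose that for every $y$ the set*

$$Y(y)=\Big\{(y_1,\dots,y_r)\in\prod\operatorname{cl}D_i\ \Big|\ \sum y_i=y\Big\}$$

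*is bounded. Then $C=\sum C_i$. The hypothesis holds if $\sum D_i$ contains no line. The same statements hold with the two variables interchanged.*

**Proof.** Let $x_i\in C_i$. By (34.3), $K_i(x_i,\cdot)$ is a proper convex function which is $+\infty$ outside $\operatorname{cl}D_i$. In particular it has an affine minorant. The infimum in (1) may therefore be restricted to the bounded set $Y(y)$, and it exceeds $-\infty$. As $y$ is arbitrary, $\sum x_i\in C$. The reverse inclusion always holds.

If some $Y(y)$ is unbounded, it has a recession direction $(w_1,\dots,w_r)\ne0$, and $\sum w_i=0$. Each $w_i$ is a recession vector of $\operatorname{cl}\sum D_j$, and hence so is $-w_i=\sum_{j\ne i}w_j$. Thus $\sum D_j$ contains a line. ∎

**Proof of Theorem 1.** We know that $\operatorname{dom}K\subset\Sigma(\mathbf B)$. Lemma 2(i), applied to the corrected factors, shows that $\operatorname{dom}K$ meets $\operatorname{ri}\Sigma(\mathbf B)$. Hence $\operatorname{ri}(\operatorname{dom}K)\subset\operatorname{ri}\Sigma(\mathbf B)$ by (6.5.2).

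If $x\notin\operatorname{cl}C$, choose a closed half-space $O_1\supset C$ which omits $x$. Lemma 3, with $O_2=R^n$, gives a correction with $x\notin\operatorname{cl}\Sigma_1(\mathbf B)$.

If $x\in\operatorname{cl}C\setminus\operatorname{ri}C$, choose a closed half-space $O_1\supset C$ whose boundary contains $x$ but does not contain $C$ (11.6). Lemma 3 gives $C\subset\Sigma_1(\mathbf B)\subset O_1$, and hence $x\notin\operatorname{ri}\Sigma_1(\mathbf B)$. The second variable is treated in the same way. ∎

**Proof of Theorem 2.** The barrier vectors of $C$ include a basis of $R^m$, so $C$ lies in an orthant containing no line. The same is true of $D$. Lemma 3 gives a correction for which $\Sigma(\mathbf B)$ contains no line. Lemma 4, applied to the corrected factors in both variables, gives $\operatorname{dom}K=\Sigma(\mathbf B)$.

Suppose $\Sigma(\mathbf B')$ also contains no line. Let $p$ be a barrier vector of $\Sigma_1(\mathbf B)$ and $q$ one of $\Sigma_2(\mathbf B')$. By Lemma 1(iii), $(p,B_i^Tp)$ and $(q,B_i'q)$ are barrier vectors of $\Gamma(K_i)$ and $\Delta(K_i)$. Lemma 1(iv) gives

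$$\langle p,(B_i'-B_i)q\rangle\ge0\qquad(i=1,\dots,r).$$

These numbers have sum zero, so all of them vanish. Since such $p$ and $q$ span $R^m$ and $R^n$, we have $\mathbf B'=\mathbf B$. ∎

**Proof of the Corollary.** Let $p$ and $q$ be barrier vectors of $C$ and $D$. Then $(p,B_i^Tp)$ and $(q,B_iq)$ are barrier vectors of $\Gamma(K_i)$ and $\Delta(K_i)$. If $K_i(x,y)=g(x)+h(y)$, then $\Gamma(K_i)=\operatorname{dom}g\times\operatorname{dom}h^*$, so $(p,0)$ and $(0,B_i^Tp)$ are also barrier vectors of this set. Two applications of Lemma 1(iv) give $0\le\langle p,B_iq\rangle\le0$. Hence $B_i=0$, and (i) follows because $\sum B_i=0$.

In (ii), each $L_i=K_i^{B_i}$ has bounded domain by Theorem 2. Lemma 4 therefore applies in both variables to $K_i=L_i\,\square\,\beta_{-B_i}^*$. ∎

Our examples will be specified through their conjugates. A finite continuous concave-convex function $H$ on a product $U_1\times U_2$ of nonempty closed convex sets determines a saddle function with that domain (34.2.4). Lemma 1 gives the following rule.

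(R) *$(x,v)\in\Gamma(H^*)$ if and only if $v\in U_2$ and $x$ is the gradient of an affine majorant of $H(\cdot,v)$ on $U_1$. Similarly, $(y,u)\in\Delta(H^*)$ if and only if $u\in U_1$ and $y$ is the gradient of an affine minorant of $H(u,\cdot)$ on $U_2$. The vectors $x$ and $y$ so obtained make up $\operatorname{dom}_1H^*$ and $\operatorname{dom}_2H^*$.*

For a nonempty closed convex set $E$, put

$$g_E(u)=\min_{x\in E}\{\langle x,u\rangle+\tfrac12\|x\|^2\},\qquad h_E(v)=\max_{y\in E}\{\langle y,v\rangle-\tfrac12\|y\|^2\}.$$

These functions are finite, the first concave and the second convex. By biconjugation, the gradients of the affine majorants of $g_E$ form exactly the set $E$, and so do those of the affine minorants of $h_E$.

Translating $K_1$ translates $\operatorname{dom}K$ and every $\Sigma(\mathbf B)$. We may therefore translate $C$ and $D$ freely in the constructions below.

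**Proof of Theorem 3.** (i) If neither set contains a line, use Theorem 2.

If both contain lines, write each of $\operatorname{cl}C$ and $\operatorname{cl}D$ as an intersection of $N(C,D)$ orthants, allowing repetitions. Pair these orthants and apply Lemma 3 to each pair.

Suppose only $D$ contains a line, and write $\operatorname{cl}C=\bigcap_{j\le\nu(C)}O^j$ with orthants $O^j$. Complete the defining vectors of $O^j$ to a basis by means of barrier vectors of $C$, and add corresponding inequalities valid on $C$. In this way we may assume that no $O^j$ contains a line. Lemma 3 gives corrections with $\Sigma_1(\mathbf B^j)\subset O^j$, and Lemma 4 then gives $\Sigma_2(\mathbf B^j)=D$. These corrections recover the domain. The remaining case is symmetric.

(ii) We may assume that $\nu(C)>k$, that $0\in\operatorname{ri}C$, and that $D=R\times D'$ in orthonormal coordinates. Write $v=(v_0,v')$ accordingly. Let $V$ be the span of $C$, and let $C^\circ$ be the polar of $C$ in $V$, which is compact.

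Call $w\in C^\circ$ *regular* if there is a point $c_w\in C$ such that $w$ is the only element of $C^\circ$ with $\langle w,c_w\rangle=1$. A closed convex set with interior is the intersection of its tangent half-spaces (18.8), so

$$C=\{x\in V\mid\langle w,x\rangle\le1\text{ for all regular }w\}.$$

There is a finite set $W$ of regular vectors which is not a union of $k$ linearly independent sets. Indeed, if there are infinitely many regular vectors, any $km+1$ of them will do. Otherwise we take all of them and use $\nu(C)>k$.

Choose $\lambda:W\to[-\frac12,\frac12]$ so that it does not agree with a linear function on any linearly dependent subset of $W$. This requires only avoiding finitely many hyperplanes in $R^W$. Extend $\lambda$ to a continuous function $C^\circ\to[-\frac12,\frac12]$, and put

$$Z=\{(x,t)\in V\times R\mid\langle w,x\rangle+t\lambda(w)\le1\ \ \forall w\in C^\circ\},\qquad F(t)=\{x\mid(x,t)\in Z\}.$$

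Then $Z$ is closed and convex, $F(0)=C$, and $0\in F(t)$ for $|t|\le2$.

We claim that, for $w\in W$ and $\alpha\in R$,

$$\langle w,x\rangle+\alpha t\le1\ \text{ for all }|t|\le1,\ x\in F(t)\quad\Longrightarrow\quad\alpha=\lambda(w).\tag{5}$$

Under the hypothesis, the linear function on the left has a local maximum on $Z$ at $(c_w,0)$, with value $1$. This maximum is global, so $(w,\alpha)\in Z^\circ$. By the bipolar theorem, $Z^\circ$ is the convex hull of the origin and the compact graph of $\lambda$. Write $(w,\alpha)$ as a convex combination of such points and evaluate at $(c_w,0)$. Every point with positive weight must give the value $1$, and so must be $(w,\lambda(w))$. This proves (5).

The function $(u,t)\to g_{F(t)}(u)$ is concave in $u$, and it is convex in $t$ because $Z$ is convex. It is finite for $|t|<2$, and hence continuous there (35.1). Define $K_1,K_2$ by

$$K_1^*(u,v)=\tfrac12\big(g_{F(v_0)}(u)+h_{D'}(v')\big),\qquad K_2^*(u,v)=\tfrac12\big(g_{F(-v_0)}(u)+h_{D'}(v')\big),$$

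both with domain $\{(u,v)\mid|v_0|\le1\}$. Condition (Q) holds. By (R) and (16.4), the convolute $K$ has

$$\operatorname{dom}_1K=\bigcup_{|t|\le1}\big(\tfrac12F(t)+\tfrac12F(-t)\big)=C,\qquad\operatorname{dom}_2K=R\times D'=D.$$

Suppose that corrections $\mathbf B^j=(B^j,-B^j)$, $j\le k$, recover the domain. Put $E^j=\operatorname{cl}\Sigma_1(\mathbf B^j)$, so that $\bigcap E^j=C$. Each $E^j$ lies in $V$, because either $k=1$ or $V=R^m$. Let $b^j$ be the column of $B^j$ corresponding to $v_0$. Apply Lemma 1(iii) with $v=(t,0)$ in the first factor and $v=0$ in the second. This gives

$$\tfrac12F(t)+tb^j+\tfrac12C\subset E^j\qquad(|t|\le1).\tag{6}$$

Let $w\in W$. Relative to $V$, the point $c_w$ lies on the boundary of $C$, and hence on the boundary of some $E^j$. A hyperplane of $V$ supporting $E^j$ at $c_w$ also supports $C$ there. By regularity, it follows that $\langle w,\cdot\rangle\le1$ on $E^j$. Taking the point $c_w$ in the last summand of (6), we obtain

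$$\langle w,x\rangle+2t\langle w,b^j\rangle\le1\qquad(|t|\le1,\ x\in F(t)).$$

By (5), $\lambda(w)=2\langle w,b^j\rangle$. Thus $W$ is the union of $k$ sets on each of which $\lambda$ agrees with a linear function. By the choice of $\lambda$ these sets are linearly independent, contrary to the choice of $W$. ∎

**Proof of Theorem 4.** Clearly (b) implies (a).

Assume (a). Since $K_1$ is finite, the first projection of $\Delta(K_1)$ is $R^n$. Hence

$$(q,0)\text{ is a barrier vector of }\Delta(K_1)\text{ only if }q=0.\tag{7}$$

To prove (c), it suffices to obtain its first alternative in two cases: when $C$ contains no line, and when $\dim D\le n-m$.

Suppose $C$ contains no line. Take a basis $p_1,\dots,p_m$ of barrier vectors of $C$, with multipliers $a_{ij}$ as in Lemma 2, and define $B$ by $B^Tp_j=a_{1j}$. Let $q\ne0$ be a barrier vector of $D$, with multipliers $b_i$. Lemma 2(iii) gives $b_1=Bq$, and (7) gives $b_1\ne0$. So no nonzero barrier vector of $D$ is orthogonal to $\operatorname{range}B^T$. Consequently $D+\operatorname{range}B^T=R^n$, and $M$ may be any $m$-dimensional subspace containing $\operatorname{range}B^T$.

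Suppose instead that $\dim D\le n-m$. Let $U$ be the space of vectors $q$ for which $\langle q,\cdot\rangle$ is constant on $D$, so that $\dim U\ge m$. By Lemma 3 there is a correction with $\Sigma_2(\mathbf B)\subset\operatorname{aff}D$. For $q\in U$, the function $\langle q,y\rangle+\langle B_1q,u\rangle$ is then constant on $\Delta(K_1)$. By (7), $B_1$ is one-to-one on $U$. Hence $\dim U=m$ and $B_1U=R^m$.

Now let $q$ be any barrier vector of $D$, with multipliers $b_i$, and write $b_1=B_1q_0$ with $q_0\in U$. Then $(q-q_0,0)$ is a barrier vector of $\Delta(K_1)$, so $q=q_0\in U$ by (7). Thus no nonzero barrier vector of $D$ is orthogonal to $U$, and $D+U=R^n$. This proves (c).

Assume (c). Under the first alternative choose $B$ with $\operatorname{range}B^T=M$, so that $\operatorname{range}B=R^m$. Define $K_1^*$ and $K_2^*$ on the whole space by

$$\tfrac12\big(g_C(u)+h_D(v)\big)\pm\langle u,Bv\rangle.$$

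Condition (Q) holds, and (R) gives

$$\operatorname{dom}K_i=(\tfrac12C+R^m)\times(\tfrac12D+M)=R^m\times R^n.$$

So both factors are finite. Since $K_1^*+K_2^*=g_C(u)+h_D(v)$, their convolute has domain $C\times D$.

Under the second alternative we may assume $C=R\times C'$ and $0\in\operatorname{ri}D$. Write $u=(u_0,u')$. Choose a subspace $M$ of dimension $m-1$ with $\operatorname{span}D+M=R^n$, and an $(m-1)\times n$ matrix $B$ with $\operatorname{range}B^T=M$. Define $K_1^*$ and $K_2^*$, with the upper and lower signs respectively, by

$$\tfrac12\big((1\pm u_0)h_D(v)-u_0^2+g_{C'}(u')\big)\pm\langle u',Bv\rangle\qquad\text{on }\{(u,v)\mid1\pm u_0\ge0\}.$$

When $m=1$ the terms in $u'$ are absent. These functions are concave-convex, and (Q) holds at the origin. By (R),

$$\operatorname{dom}_1K_i=R\times(\tfrac12C'+\operatorname{range}B)=R^m,\qquad\operatorname{dom}_2K_i=\bigcup_{s\ge0}(sD+M)=R^n.$$

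Finally, $K_1^*+K_2^*$ equals $h_D(v)-u_0^2+g_{C'}(u')$ on the set where $|u_0|\le1$. By (R) its conjugate has domain $C\times D$. This proves (b). ∎

For Theorem 5 we need a counterpart of Lemma 1(iv).

**Lemma 5.** *Let $T$ be maximal monotone, and suppose that $\varphi(z,z^*)=\langle w,z^*\rangle-\langle l,z\rangle$ is bounded above on its graph. Then $\langle w,l\rangle\ge0$. If $\langle w,l\rangle=0$ and $T$ is rectangular, then $\langle w,\cdot\rangle$ is bounded above on $\operatorname{range}T$.*

**Proof.** Let $\varphi\le c$ on the graph. Let $(e,e^*)$ be a pair such that $\langle z-e,z^*-e^*\rangle\ge-\kappa$ on the graph, for some $\kappa$. For $t>0$ and $z^*\in Tz$ we have

$$\langle z-e-tw,\ z^*-e^*+tl\rangle\ge-\kappa+t\big(\varphi(e,e^*)-c\big)-t^2\langle w,l\rangle.$$

The left side cannot be positive on the whole graph. Otherwise maximality would put $(e+tw,e^*-tl)$ in the graph, and at that point it vanishes. So the right side is nonpositive for all $t>0$.

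Taking $(e,e^*)$ in the graph gives the first assertion. Under the further hypotheses, fix $e\in\operatorname{dom}T$. Then every $e^*\in\operatorname{range}T$ is admissible, and letting $t\to\infty$ gives $\varphi(e,e^*)\le c$. ∎

**Proof of Theorem 5.** Let $V$ be the closed subspace in the hypothesis. That hypothesis implies that $T$ is maximal monotone [1]. Below, $(a,a^*)$ and $(b,b^*)$ range over the graphs of $T_1$ and $T_2$. The set $\Sigma(S)$ consists of the vectors $a^*+b^*+S(a-b)$, and so it contains $\operatorname{range}T$. A common translation of the arguments of $T_1$ and $T_2$ changes none of these sets. We may therefore assume that both domains contain $0$, and hence lie in $V$.

Put

$$\mu(w,l)=\sup\{\langle w,a^*+b^*\rangle-\langle l,a-b\rangle\},$$

and let $\Lambda$ be the convex cone on which $\mu$ is finite. Lemma 5, applied to $T_1$ with $l$ and to $T_2$ with $-l$, shows that

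$$\langle w,l\rangle=0\qquad\text{for }(w,l)\in\Lambda.\tag{8}$$

Also, for every skew $S$,

$$\sup\{\langle w,e\rangle\mid e\in\Sigma(S)\}=\mu(w,Sw).\tag{9}$$

If $w\ne0$ and $\langle w,l\rangle=0$, the skew operator

$$S_{w,l}\,z=\|w\|^{-2}\big(\langle w,z\rangle l-\langle l,z\rangle w\big)$$

sends $w$ to $l$ and has norm $\|l\|/\|w\|$.

(i) We must show that a point outside the closure, or the interior, of $\operatorname{range}T$ lies outside the closure, or the interior, of some $\Sigma(S)$. Subtracting a constant from $T_1$, we may take the point to be $0$.

Consider any sequence $z_k$ with $\|z_k\|\to\infty$, together with $z_{ik}^*\in T_iz_k$ such that $y_k=z_{1k}^*+z_{2k}^*$ is bounded. Let $P_V$ be the orthogonal projection on $V$, and put

$$w_k=z_k/\|z_k\|,\qquad l_k=-P_Vz_{1k}^*/\|z_k\|.$$

Adding the monotonicity inequalities for $T_1$ and $T_2$ gives

$$\langle w_k,a^*+b^*\rangle-\langle l_k,a-b\rangle\le\langle w_k,y_k\rangle+\gamma/\|z_k\|,\tag{10}$$

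where $\gamma$ depends on $a,a^*,b,b^*$ but not on $k$. The positive multiples of the vectors $a-b$ fill $V$, so $l_k$ is bounded by the uniform boundedness principle.

By monotonicity against a point of $T_i0$, each of the two numbers $\langle z_k,z_{ik}^*\rangle$ is bounded below by a fixed multiple of $-\|z_k\|$. Their sum is $O(\|z_k\|)$, so each of them is $O(\|z_k\|)$. Since $z_k\in V$, it follows that $\langle w_k,l_k\rangle\to0$.

Pass to a subsequence along which $w_k$ and $l_k$ have weak limits $w$ and $l$. By (10),

$$\mu(w,l)\le\limsup_k\langle w_k,y_k\rangle.\tag{11}$$

Suppose first that $0$ is at distance $d>0$ from $\operatorname{range}T$. By Minty's theorem there are $z_k$ with $y_k=-z_k/k\in Tz_k$. Monotonicity gives $\|y_k\|\le\|y_0\|$ for any $y_0\in T0$. Moreover $\|z_k\|\ge kd$ and $\langle w_k,y_k\rangle=-\|y_k\|\le-d$. So (11) gives $\mu(w,l)\le-d$. Taking $a=b=0$ shows that $w\ne0$. By (8) and (9), $0\notin\operatorname{cl}\Sigma(S_{w,l})$. This proves the closure formula.

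It remains to treat the case where $0$ is a boundary point of $\operatorname{range}T$. A maximal monotone operator on a Hilbert space is not locally bounded at any boundary point of its domain [9]. Applying this to $T^{-1}$, we obtain a sequence as above with $y_k\to0$. Hence $\mu(w,l)\le0$. If $w\ne0$, then (8) and (9) give $0\notin\operatorname{int}\Sigma(S_{w,l})$.

If $w=0$, then $\langle l,\cdot\rangle\ge0$ on $V$. Since $l\in V$, also $l=0$. The projections of $w_k$ and $l_k$ on any fixed finite-dimensional subspace therefore tend to zero, and so does $\langle w_k,l_k\rangle$. Successive orthogonalization along a sufficiently sparse subsequence, which we relabel, thus produces mutually orthogonal vectors $w_1',l_1',w_2',l_2',\dots$ with

$$\|w_k'\|\ge\tfrac12,\qquad\|w_k-w_k'\|+\|l_k-l_k'\|\to0.$$

The operators $S_{w_k',l_k'}$ act on mutually orthogonal subspaces and have bounded norms. Their direct sum, extended by zero, is a skew operator $S$ with $Sw_k'=l_k'$. Consequently the positive numbers

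$$\varepsilon_k=\|y_k\|+\|z_k\|^{-1}+\|Sw_k-l_k\|$$

tend to zero. For each $e=a^*+b^*+S(a-b)\in\Sigma(S)$, inequality (10) shows that $\langle w_k,e\rangle/\varepsilon_k$ is bounded above in $k$. If $\Sigma(S)$ were a neighborhood of $0$, uniform boundedness would make the sequence $w_k/\varepsilon_k$ bounded. This is impossible because $\|w_k\|=1$, and (i) is proved.

(ii) The proof of the closure formula, applied to each point outside $\operatorname{cl}(\operatorname{range}T)$, shows that

$$\operatorname{cl}(\operatorname{range}T)=\{y\mid\langle w,y\rangle\le\mu(w,l)\text{ for all }(w,l)\in\Lambda\}.\tag{12}$$

Since this set contains no line, the first components of the elements of $\Lambda$ span $X$. Applying (8) to sums of two elements gives

$$\langle w,l'\rangle+\langle w',l\rangle=0$$

for all $(w,l),(w',l')$ in $\Lambda$, and hence in its span. In particular the span contains no pair $(0,l)$ with $l\ne0$. It is therefore the graph of a linear operator $S$ on $X$, and $S$ is skew. By (9) and (12), $\operatorname{cl}\Sigma(S)=\operatorname{cl}(\operatorname{range}T)$.

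If a skew $S'$ has the same property, then (9) shows that $(w,S'w)\in\Lambda$ for every barrier vector $w$ of $\operatorname{range}T$. These vectors span $X$, so $S'=S$.

Finally, suppose that $T_1$ is rectangular, the other case being symmetric. Let $(w,Sw)$ and $(w',Sw')$ belong to $\Lambda$. By Lemma 5, $\langle w,\cdot\rangle$ is bounded above on $\operatorname{range}T_1$. The first assertion of that lemma then applies to the pair $(w+w',Sw')$ and gives $\langle w,Sw'\rangle\ge0$. Interchanging $w$ and $w'$ gives $\langle w,Sw'\rangle=0$. Such vectors span $X$, so $S=0$. ∎
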